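# Lipschitz Selections in the Mean in Nonconvex Programming and Their Connection to the Number of Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a local solution be chosen in a Lipschitz way after a perturbation has split it into several? We allow the choice to be random and measure its expected displacement. For a $C^2$ program with canonical perturbations, a primal-dual local solution has such a Lipschitz continuation if and only if the binding constraints have linearly independent gradients and the semistrong second-order condition of Bonnans holds. Sufficiency comes from a theorem on arbitrary proper lower semicontinuous functions with bounded domain in $R^n$. Their nearly global local minima can be selected in this way, over all $C^2$-small perturbations and for the $C^1$ distance, if and only if the number of global minima stays bounded under $C^2$-small perturbations.

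**Key Words.** Nonconvex optimization, perturbation of nonlinear programs, semistrong sufficiency condition, Lipschitz stability, random selections, pathfollowing with jumps.

## 1. Introduction

We study, for $u$ close to $0$ in a Euclidean space, the program

$$\min f(x,u),\quad x\in R^n, \tag{1a}$$
$$\text{s.t. } g_i(x,u)=0,\quad i=1,\dots,m, \tag{1b}$$
$$g_i(x,u)\le 0,\quad i=m+1,\dots,p, \tag{1c}$$

whose data are $C^2$ in $(x,u)$. The perturbation is called canonical if $u=(v,a,b)$, with $a\in R^n$ and $b\in R^p$, and

$$f(x,u)=\hat f(x,v)-a\cdot x,\qquad g_i(x,u)=\hat g_i(x,v)-b_i .$$

Let $S(u)$ be the set of pairs $(x,\lambda)$ made of a local solution of (1) and an associated Lagrange multiplier. We fix $(x^0,\lambda^0)\in S(0)$. Constraints that are not binding at $x^0$ play no role, and we discard them. Set

$$n_i=\nabla_x g_i(x^0,0),\qquad \ell(x)=f(x,0)+\sum_i\lambda_i^0g_i(x,0),\qquad H=\nabla^2\ell(x^0),$$
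$$I_0=\{i>m;\ \lambda_i^0=0\},\qquad I_+=\{1,\dots,p\}\setminus I_0 .$$

For disjoint index sets $I,J$, put

$$\Gamma(I,J)=\{d;\ n_i\cdot d=0,\ i\in I;\ \ n_i\cdot d\le0,\ i\in J\},\qquad L_I=\Gamma(I,\emptyset).$$

The standard second-order sufficiency condition requires $d\cdot Hd>0$ for all nonzero $d\in\Gamma(I_+,I_0)$. The strong condition requires the same on $L_{I_+}$. Both are usually combined with the hypothesis that

$$n_1,\dots,n_p\ \text{ are linearly independent.} \tag{2}$$

Under (2) and the standard condition, nearby solutions exist and lie within $O(|u|)$ of $(x^0,\lambda^0)$ (Ref. 1). This does not compare the solutions of two perturbed problems. The classical result on that question is due to Robinson (Ref. 2); for the converse, see Dontchev and Rockafellar (Ref. 3).

**Theorem 1.1.** Let the perturbation be canonical. The Kuhn–Tucker pairs near $(x^0,\lambda^0)$ form a single-valued Lipschitz function of $u$ near $0$, with values in $S(u)$, if and only if (2) and the strong condition hold.

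Bonnans (Ref. 4) introduced a weaker hypothesis, under which the solution may split.

**Definition 1.1.** The semistrong second-order sufficiency condition holds if, for all disjoint $I,J$ with $I\supset I_+$,

$$d\cdot Hd\ge0\ \text{ on }\Gamma(I,J)\quad\text{implies}\quad d\cdot Hd>0\ \text{ on }\Gamma(I,J)\setminus\{0\}. \tag{3}$$

**Theorem 1.2.** (Ref. 4.) Let $u$ be scalar, and let (2) and (3) hold. For small $u$, the local solutions near $x^0$ form a finite nonempty set, carried by finitely many $C^1$ branches.

These branches may gain and lose optimality as $u$ varies, and a continuous choice of solution need not exist (Example 4.1). We ask what remains of Theorem 1.1 in this situation.

**Definition 1.2.** A set-valued mapping $S$ has a *Lipschitz selection in the mean* if there are random variables $s(u)\in S(u)$, defined on one probability space, and a constant $L$ such that

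$$\mathbb E\,|s(u)-s(\tilde u)|\le L\,|u-\tilde u|\quad\text{for all }u,\tilde u. \tag{4}$$

We prove two characterizations.

The first one (Theorem 2.1) concerns any proper lower semicontinuous function with bounded domain in $R^n$. Its nearly global local minima have Lipschitz selections in the mean, over all $C^2$-small perturbations and for the $C^1$ distance, exactly when these perturbations have a bounded number of global minima. No smoothness, constraint qualification, semialgebraicity, or decomposition into branches is assumed.

The second one (Theorem 3.1) is the counterpart of Theorem 1.1. For a canonical perturbation of (1), a selection through $(x^0,\lambda^0)$ satisfying (4) near $0$ exists if and only if (2) and (3) hold. These conditions are also necessary and sufficient for following local solutions, jumps included, with total displacement at most proportional to that of the parameter.

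Earlier Lipschitz theories, such as tilt stability (Refs. 5 and 6), rest on local uniqueness. Pathfollowing with jumps is developed in Ref. 7 for generic one-parameter families. In Ref. 8, curves of critical points with one-sided limits are obtained when the critical points are isolated. The tracking analysis of Ref. 9 assumes a Lipschitz trajectory and leaves discontinuous ones for further study.

We borrow several ideas. Estimates of the form (4) are used for graph algorithms by Kumabe and Yoshida (Ref. 10). Adding a random linear cost is the device of Kalai and Vempala (Ref. 11). Global stability with a quadratic correction appears in Minotti and Savaré (Ref. 12). Our function $V$ is a storage function in the sense of Willems (Ref. 13). The logarithmic obstruction in Proposition 2.3 resembles a known one for soft-max functions (Ref. 14).

Section 2 treats general functions, and Section 3 treats the program (1). Section 4 gives examples.

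## 2. Some Results Using Only a Bound on the Number of Minima

Let $\varphi:R^n\to R\cup\{+\infty\}$ be lower semicontinuous, with nonempty bounded domain $X$. After scaling, $X$ lies in a closed ball $B$ of radius at most $1$. For $h\in C^2(B)$, set

$$|h|_1=\max_B|\nabla h|,\qquad |h|_2=\max_B\big(|\nabla h|+\|\nabla^2h\|\big).$$

In this section, $C$ denotes various constants depending only on $n$. We fix a smooth function $\chi:R^n\to[0,1]$, equal to $1$ for $|z|\le1/4$ and with support in $\{|z|<1/2\}$.

The words "nearly global" have the following meaning.

**Definition 2.1.** Let $\sigma>0$. A point $y\in X$ is *$\sigma$-stable* for $h$ if

$$(\varphi+h)(y)\le(\varphi+h)(z)+\sigma|z-y|^2\quad\text{for all }z\in X.$$

The set of these points is denoted by $E_\sigma(h)$.

The hypothesis to be studied is that, for some $\eta>0$ and some integer $N$,

$$\varphi+h\ \text{ has at most $N$ global minima whenever }|h|_2\le\eta. \tag{5}$$

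Given $\sigma$ and $h$, we write $\psi=(\varphi+h)/\sigma$. The *defect* $e(y)$ of $y\in X$ is the least $e\ge0$ such that

$$\psi(y)-\psi(z)\le(|y-z|+e)^2\quad\text{for all }z\in X. \tag{6}$$

It is finite, since $\psi$ is bounded below, and it vanishes exactly on $E_\sigma(h)$. We first turn (5) into a metric statement.

**Lemma 2.1.** Assume (5). There is $\sigma_0=\eta/C$ such that the following holds for $0<\sigma\le\sigma_0$ and $|h|_2\le\eta/2$. For any $y_0,\dots,y_N\in X$, there are $i\ne j$ with

$$4|y_i-y_j|\le\max\{e(y_i),e(y_j)\}. \tag{7}$$

**Proof.** Suppose that (7) fails for all pairs. We construct a small perturbation with $N+1$ global minima. Put

$$r_i=\min_{j\ne i}|y_i-y_j|>0,\qquad D_i(z)=|z-y_i|+r_i,\qquad D=\min_iD_i .$$

Since $e(y_i)<4r_i$, (6) gives

$$\psi(z)\ge\psi(y_i)-16D_i(z)^2,\qquad|\psi(y_i)-\psi(y_j)|\le25|y_i-y_j|^2. \tag{8}$$

The function $D$ is positive and $1$-Lipschitz. We use the corresponding Whitney partition of unity. Take a maximal family of disjoint balls in $R^n$ with centers $z_k$ and radii $D(z_k)/10$. The concentric balls of radii $D(z_k)/4$ cover $R^n$, and each point lies in at most $C$ of those of radii $D(z_k)/2$. Dividing the functions $\chi((z-z_k)/D(z_k))$ by their sum gives a partition of unity $(\zeta_k)$ with

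$$|\nabla\zeta_k|\le C/D,\qquad\|\nabla^2\zeta_k\|\le C/D^2 .$$

Choose $i(k)$ with $D_{i(k)}(z_k)=D(z_k)$. On the support of $\zeta_k$,

$$D(z_k)/2\le D(z)\le D_{i(k)}(z)\le 3D(z_k)/2. \tag{9}$$

Define

$$c_k=37D(z_k)^2-\psi(y_{i(k)}),\qquad q_0=\sum_kc_k\zeta_k .$$

By (8) and (9), $\psi+q_0>0$ on $X$. If $z$ lies in the supports of $\zeta_k$ and $\zeta_l$, then $y_{i(k)}$ and $y_{i(l)}$ are within $3D(z)$ of $z$, so $|c_k-c_l|\le CD(z)^2$. The derivatives of the $\zeta_k$ sum to zero, and $D\le4$ on $B$. Hence $|q_0|_2\le C$. Since $D(y_i)\le r_i$, the same estimates give $(\psi+q_0)(y_i)\le Cr_i^2$.

The functions $\beta_i(z)=r_i^2\chi((z-y_i)/r_i)$ have disjoint supports. The minimum of $\psi+q_0-t\beta_i$ over the support of $\beta_i$ is continuous in $t$. It is positive at $t=0$ and nonpositive at $t=C$, so it vanishes at some $t_i\in(0,C]$.

Set $q=q_0-\sum_it_i\beta_i$. Then $|q|_2\le C$, and $\psi+q$ is nonnegative with a zero in each of the $N+1$ supports. For $\sigma\le\eta/(2C)$, the perturbation $h+\sigma q$ contradicts (5). $\square$

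From here through Proposition 2.2, we assume (5), fix $\sigma\in(0,\sigma_0]$, and consider only perturbations with $|h|_2\le\eta/2$. We put $\theta=1/(56N)$.

**Lemma 2.2.** (i) The set $E_\sigma(h)$ has at most $N$ points, and each is a strict local minimum of $\varphi+h$.

(ii) For every $x\in X$, there is $y\in E_\sigma(h)$ such that

$$\psi(y)+\theta|y-x|^2\le\psi(x). \tag{10}$$

**Proof.** (i) The bound follows from (7). Suppose that $y\in E_\sigma(h)$ is not a strict local minimum. Then there are points $z_k$ with $\psi(z_k)\le\psi(y)$ whose distances $r_k=|z_k-y|$ satisfy $0<r_{k+1}\le r_k/2$. For $z\in X$,

$$\psi(z_k)-\psi(z)\le|y-z|^2\le(|z_k-z|+r_k)^2 .$$

Thus $e(z_k)\le r_k$, whereas $4|z_k-z_l|\ge2r_k$ for $k<l$. This contradicts Lemma 2.1.

(ii) Let $x_0=x$, let $x_k$ minimize $\psi+|\cdot-x_{k-1}|^2$, and put $d_k=|x_k-x_{k-1}|$. Comparison with $x_{k-1}$, and with an arbitrary $z\in X$, gives

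$$\psi(x_k)+d_k^2\le\psi(x_{k-1}),\qquad e(x_k)\le d_k. \tag{11}$$

For each $s>0$, at most $7N$ indices satisfy $s/2<d_k\le s$. Otherwise, taking every seventh such index gives $N+1$ points of defect at most $s$, whose values differ pairwise by more than $7s^2/4$. By (7), two of them are within $s/4$ of each other. By (6), their values differ by at most $25s^2/16$, a contradiction.

Let $\Delta=\sum_k d_k^2$, which is finite by (11). Separating the steps longer than $s$, and grouping the others dyadically, we get

$$\sum_kd_k\le\Delta/s+14Ns\quad\text{for all }s>0.$$

Hence $(\sum_kd_k)^2\le56N\Delta$, and $x_k$ converges to some $y$. By lower semicontinuity and (11), $\psi(y)\le\psi(x)-\Delta$ and $e(y)=0$. $\square$

The next proposition is the main step. It bounds the length of each move (10) by the decrease of a function that is Lipschitz in the perturbation.

**Proposition 2.1.** Let $\Lambda=336N^{5/2}/\sigma$. There are functions $V_h:X\to[0,\infty)$ such that:

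(i) $|V_h(x)-V_{\tilde h}(x)|\le\Lambda|h-\tilde h|_1$ for all $x\in X$;

(ii) $V_h(y)+|y-x|\le V_h(x)$ whenever $y\in E_\sigma(h)$ satisfies (10);

(iii) $V_h(x)=0$ if $x$ is a global minimum of $\varphi+h$.

**Proof.** For $y,z\in X$, let $w(y,z)$ be the least $w\ge0$ such that

$$\psi(z)-\psi(y)+\theta|z-y|^2\le w|z-y|+w^2. \tag{12}$$

Put $A=2\sqrt N/\theta$. The *gain* of a chain $y_0,\dots,y_k$ of points of $X$ is

$$\sum_{l=1}^k\big[\,d_l-Aw_l-4A\,e(y_l)\,\big],\qquad d_l=|y_l-y_{l-1}|,\quad w_l=w(y_{l-1},y_l).$$

Let $V_h(x)$ be the supremum of the gains of the chains with $y_0=x$ and $k\ge0$. Then $V_h\ge0$. Placing $x$ in front of a chain that starts at $y$ proves (ii).

*Step 1. An estimate for short pieces.* Let $0<j-i\le N$, and suppose that $\psi(y_i)-\psi(y_j)\le2\varepsilon^2$ for some $\varepsilon\ge0$. We claim that

$$\sum_{i<l\le j}(d_l-Aw_l)\le A\varepsilon. \tag{13}$$

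With sums over $i<l\le j$, set $W=\sum w_l$ and $Q=(\sum d_l^2)^{1/2}$. Adding the inequalities (12) gives

$$\theta Q^2\le2\varepsilon^2+WQ+W^2 .$$

As $\theta\le1$, this forces $Q\le2(W+\varepsilon)/\theta$. Therefore $\sum d_l\le\sqrt N\,Q\le A(W+\varepsilon)$, which is (13).

*Step 2. Chains with $k\le N$ suffice.* Let $k>N$. By Lemma 2.1, there are $1\le i<j\le N+1$ with

$$|y_i-y_j|\le\varepsilon/4,\qquad\varepsilon=\max\{e(y_i),e(y_j)\}.$$

By (6), $|\psi(y_i)-\psi(y_j)|\le2\varepsilon^2$. Replace the piece $y_i,\dots,y_j$ by the one of its two endpoints that has the smaller defect. This removes a penalty of at least $4A\varepsilon$. By (13), the removed terms $d_l-Aw_l$ total at most $A\varepsilon$.

At most one other step is changed, by moving one of its endpoints from $y_i$ to $y_j$ or conversely. Let $d,w$ be its old quantities and $d'$ its new length. Then $|d'-d|\le\varepsilon/4$ and $d'^2-d^2\le\varepsilon d'/2$. The new left side of (12) is therefore at most

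$$w(d'+\varepsilon/4)+w^2+2\varepsilon^2+\varepsilon d'/2\ \le\ (w+2\varepsilon)d'+(w+2\varepsilon)^2 .$$

So $w$ increases by at most $2\varepsilon$. The total loss is at most $3A\varepsilon+\varepsilon/4\le4A\varepsilon$. We have shortened the chain without decreasing its gain, and we can repeat this until $k\le N$.

*Step 3. Conclusion.* Step 2 shows that $V_h$ is finite. Together with (13) for $i=0$ and $\varepsilon=0$, it gives (iii).

Let $\delta=|h-\tilde h|_1/\sigma$. Replacing $h$ by $\tilde h$ changes $\psi(y)-\psi(z)$ by at most $\delta|y-z|$. By (6) and (12), it changes $e$ by at most $\delta/2$ and $w$ by at most $\delta$. The gain of a chain with $k\le N$ thus changes by at most $3NA\delta=336N^{5/2}\delta$. This proves (i). $\square$

**Corollary 2.1.** Let $h_0,\dots,h_k$ be perturbations, and let $x_0$ be a global minimum of $\varphi+h_0$. For $l\ge1$, let $x_l$ be any point of $E_\sigma(h_l)$ satisfying (10) with $h=h_l$ and $x=x_{l-1}$. Then

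$$\sum_l|x_l-x_{l-1}|\le\Lambda\sum_l|h_l-h_{l-1}|_1 .$$

**Proof.** Add the inequalities

$$V_{h_l}(x_l)+|x_l-x_{l-1}|\le V_{h_{l-1}}(x_{l-1})+\Lambda|h_l-h_{l-1}|_1 .\qquad\square$$

In this corollary, the chosen point depends on the past perturbations. One random vector removes that dependence.

**Proposition 2.2.** Let $\xi$ be uniformly distributed in $\{|\xi|\le1/2\}$. Let $x(h)$ minimize $V_h(y)+\xi\cdot y$ over $y\in E_\sigma(h)$, with ties broken lexicographically. Then

$$\mathbb E\,|x(h)-x(\tilde h)|\le CN^{9/2}\sigma^{-1}|h-\tilde h|_1. \tag{14}$$

**Proof.** Let $M(h)$ be the minimal value, and put $\varepsilon=\Lambda|h-\tilde h|_1$. Fix $\xi$, and let $y=x(h)$. By Lemma 2.2 and Proposition 2.1, some $z\in E_\sigma(\tilde h)$ satisfies $V_{\tilde h}(z)+|z-y|\le V_h(y)+\varepsilon$. Hence

$$V_{\tilde h}(z)+\xi\cdot z+\tfrac12|z-y|\le M(h)+\varepsilon. \tag{15}$$

In particular, $M(\tilde h)\le M(h)+\varepsilon$. By symmetry, the right side of (15) is at most $M(\tilde h)+2\varepsilon$. It follows that $|z-y|\le4\varepsilon$, and that $z$ and $z'=x(\tilde h)$ satisfy

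$$|V_{\tilde h}(z)-V_{\tilde h}(z')+\xi\cdot(z-z')|\le2\varepsilon. \tag{16}$$

Thus $|x(h)-x(\tilde h)|$ is at most $4\varepsilon$ plus the sum of $|z-z'|$ over the pairs in $E_\sigma(\tilde h)$ that satisfy (16).

For a fixed pair of distinct points, (16) confines $\xi$ to a slab of width $4\varepsilon/|z-z'|$. The expected contribution of this pair is therefore at most $C\varepsilon$. There are at most $N^2$ pairs, and (14) follows. $\square$

We now drop hypothesis (5) and prove the converse.

**Proposition 2.3.** Let $\tilde\eta>0$. Suppose that, for every $\sigma>0$, the mapping $E_\sigma$ has a Lipschitz selection in the mean on $\{|h|_2\le\tilde\eta\}$, for the distance $|h-\tilde h|_1$. Then (5) holds with $\eta=\tilde\eta/2$ and some $N$.

**Proof.** Suppose not, and let $K\ge2$ be any integer.

*Step 1. Minima at $K$ different scales.* Choose $h_0$, with $|h_0|_2\le\tilde\eta/2$, and a finite set $Y_1$ of global minima of $\varphi+h_0$, with as many points as we wish. A set of diameter $\Delta$ is covered by $C$ sets of diameter at most $\Delta/8$. Keeping the most populated part each time, we get sets $Y_1\supset\dots\supset Y_K$, each with at least two points, whose diameters decrease by a factor of at least $8$.

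Take $y_0\in Y_K$, and let $y_j$ be a point of $Y_j$ farthest from $y_0$. The distances $r_j=|y_j-y_0|$ satisfy $0<r_{j+1}\le r_j/4$.

*Step 2. A family of perturbations.* The functions $\chi_j(z)=\chi((z-y_j)/r_j)$, $j=1,\dots,K$, have disjoint supports, which do not contain $y_0$. For $t\in[0,\infty)^K$, set

$$q_t(z)=\Big(1-\sum_j\chi_j(z)\Big)|z-y_0|^2+\sum_j\chi_j(z)\Big(|z-y_j|^2+\frac{1-2\min\{t_j,1\}}{100}\,r_j^2\Big).$$

Since the supports are disjoint,

$$|q_t|_2\le C,\qquad|q_t-q_{\tilde t}|_1\le C\max_jr_j|t_j-\tilde t_j|. \tag{17}$$

Put $\kappa=\tilde\eta/(2C)$, $h_t=h_0+\kappa q_t$, and $\sigma=\kappa/200$. Neither $\kappa$ nor $\sigma$ depends on $K$.

The $y_j$ are global minima of $\varphi+h_0$. Hence every $z\in E_\sigma(h_t)$ satisfies

$$q_t(z)-q_t(y_j)\le|z-y_j|^2/200,\qquad j=0,\dots,K. \tag{18}$$

If $|z-y_j|\le r_j/4$ for some $j\ge1$, the left side is $|z-y_j|^2$, so $z=y_j$. Otherwise $q_t(z)\ge|z-y_0|^2/50$, because $|z-y_0|\le3r_j/2$ on the support of $\chi_j$. In that case $z=y_0$.

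Thus $E_\sigma(h_t)\subset\{y_0,\dots,y_K\}$. Moreover, (18) excludes $y_j$ if $t_j=0$, and it excludes $y_0$ if some $t_j\ge1$. Let $\pi_j(t)$ be the probability that the given selection chooses $y_j$ at $h_t$. Then

$$\pi_j(t)=0\ \text{ if }t_j=0,\qquad\sum_{j=1}^K\pi_j(t)=1\ \text{ if }\max_jt_j\ge1. \tag{19}$$

*Step 3. A bound on the divergence.* For $j\ge1$, the point $y_j$ is at distance at least $3r_j/4$ from all the others. By the Lipschitz property and (17),

$$\sum_{j=1}^Kr_j|\pi_j(t)-\pi_j(\tilde t)|\le M\max_jr_j|t_j-\tilde t_j|,$$

with $M$ independent of $K$. The $\pi_j$ are therefore Lipschitz, and differentiable almost everywhere. At a point of differentiability, take the direction $(\epsilon_i/r_i)_i$ with $\epsilon_i=\pm1$. We obtain

$$\sum_{i,j}\epsilon_i\epsilon_j\,(r_j/r_i)\,\partial_i\pi_j\le M .$$

Averaging over the signs gives $\sum_j\partial_j\pi_j\le M$.

Now let the $t_j$ be independent exponential variables of rate $\log K$. Integration by parts and (19) yield

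$$M\ge\sum_j\mathbb E\,\partial_j\pi_j=(\log K)\,\mathbb E\sum_j\pi_j\ge(\log K)\big[1-(1-1/K)^K\big]\ge\tfrac12\log K .$$

This is false for large $K$. $\square$

Since $E_\sigma(h)$ increases with $\sigma$, Lemma 2.2 and Propositions 2.2 and 2.3 give the first main result.

**Theorem 2.1.** Let $\varphi$ be lower semicontinuous, with nonempty domain contained in $B$. The following are equivalent.

(i) For some $\eta>0$ and some $N$, every function $\varphi+h$ with $|h|_2\le\eta$ has at most $N$ global minima.

(ii) There is $\tilde\eta>0$ such that, for every $\sigma>0$, the $\sigma$-stable points have a Lipschitz selection in the mean on $\{|h|_2\le\tilde\eta\}$, for the distance $|h-\tilde h|_1$.

Under (i), one may take $\tilde\eta=\eta/2$. For $\sigma\le\eta/C$, the selected points are then strict local minima, and the Lipschitz constant is at most $CN^{9/2}/\sigma$, where $C$ depends only on $n$.

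**Remark 2.1.** (i) For $N=1$, the selection is deterministic. This is the situation of tilt stability.

(ii) No higher moment allows several minima. Suppose that the selections in (ii) satisfy $\mathbb E|x(h)-x(\tilde h)|^\alpha\le L|h-\tilde h|_1^\alpha$ with $\alpha>1$. If $\varphi+h_0$ had two global minima, with $|h_0|_2\le\tilde\eta/2$, we could apply Step 2 above with $K=1$. Then $\pi_1$ would be Hölder of exponent $\alpha$, hence constant, contrary to (19).

## 3. Lipschitz Selections in the Mean and the Semistrong Second-Order Sufficiency Condition

We return to the program (1). Besides (4), we consider a deterministic property.

**Definition 3.1.** The pair $(x^0,\lambda^0)$ can be *followed with linear variation* if there are a neighborhood $U$ of $0$ and a constant $L$ with the following property. For every finite sequence $u_0=0,u_1,\dots,u_k$ in $U$, there are $s_l\in S(u_l)$, with $s_0=(x^0,\lambda^0)$, such that

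$$\sum_l|s_l-s_{l-1}|\le L\sum_l|u_l-u_{l-1}|. \tag{20}$$

**Lemma 3.1.** Condition (3) holds if and only if there is no $I\supset I_+$ for which the form $d\cdot Hd$ is positive semidefinite and singular on $L_I$.

**Proof.** Such a set $I$ violates (3) with $J=\emptyset$. Conversely, let the form be nonnegative on $\Gamma(I,J)$ and vanish at some $d\ne0$ in this cone. Let $I'=I\cup\{i\in J;\ n_i\cdot d=0\}$. Then $d$ is a local minimum of the form on $L_{I'}$, with value zero. So the form is semidefinite and singular on $L_{I'}$. $\square$

**Proposition 3.1.** Assume (2) and (3); the perturbation need not be canonical. Then $S$ has, near $0$, a Lipschitz selection in the mean with $s(0)=(x^0,\lambda^0)$. Also, $(x^0,\lambda^0)$ can be followed with linear variation, with $s_l$ depending only on $u_0,\dots,u_l$. In both cases, the chosen solutions are strict, and the chosen pairs lie within $O(|u|)$ of $(x^0,\lambda^0)$.

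**Proof.** By (2), the functions $z_i=-g_i(x,u)$, $i\le p$, can be completed by linear functions of $x-x^0$ into local coordinates $z$. The inverse $x(z,u)$ is $C^2$. Put $F(z,u)=f(x(z,u),u)$. The constraints become $z_i=0$ or $z_i\ge0$, and the multipliers of a local solution are $\lambda_i=\partial F/\partial z_i$. Thus $(x,\lambda)$ is a Lipschitz function of $(z,u)$.

For $I\supset I_+$, let $Z_I=\{z;\ z_i=0,\ i\in I\}$. Write

$$Z=Z_{I_+},\qquad P=\{z\in Z;\ z_i\ge0,\ i\in I_0\}.$$

For the inequalities in $I_+$, the derivative $\partial F/\partial z_i$ is positive near the origin. Hence, for $(z,u)$ small, a strict local minimum of $F(\cdot,u)$ on $P$ gives a strict local solution of (1).

On $Z$, we have $F(z,0)=\ell(x(z,0))$. This restriction has zero gradient at $0$, and its Hessian on $Z_I$ corresponds to $H$ on $L_I$. By Lemma 3.1, on each $Z_I$ the Hessian is either positive definite or has a negative eigenvalue. Since $x^0$ is a local solution, the Hessian is nonnegative on $P$. By (3), it is positive on $P\setminus\{0\}$. So there are $\kappa>0$ and a small closed ball $B\subset Z$, centered at $0$, such that

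$$F(z,0)\ge F(0,0)+\kappa|z|^2,\qquad z\in P\cap B. \tag{21}$$

Let $\varphi$ equal $F(\cdot,0)$ on $P\cap B$ and $+\infty$ elsewhere in $Z$. We check (5), taking first $B$ and then $\eta$ small.

By (21), a global minimum $z$ of $\varphi+h$ satisfies $|z|\le\eta/\kappa$, so it is interior to $B$. Let $I$ be its set of binding constraints. Then $z$ is an unconstrained local minimum of $F(\cdot,0)+h$ on $Z_I$. This excludes the case of a negative eigenvalue. In the other case, the function is strictly convex on $Z_I\cap B$. Thus each $I$ gives at most one minimum, as in Ref. 4, and (5) holds with $N=2^{\operatorname{card}I_0}$.

Put $h_u=F(\cdot,u)-F(\cdot,0)$ on $B$. For $u,\tilde u$ in a small ball, we have $|h_u|_2\le\eta/2$ and $|h_u-h_{\tilde u}|_1\le c|u-\tilde u|$, with a constant $c$. Fix $\sigma\le\min\{\sigma_0,\kappa/2\}$. Comparing $z\in E_\sigma(h_u)$ with $0$ and using (21), we find

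$$|z|\le2c|u|/\kappa .$$

Hence $E_\sigma(h_0)=\{0\}$, and the stable points are interior to $B$ for small $u$. By Lemma 2.2, they give strict local solutions of (1). Proposition 2.2 and Corollary 2.1 now give the two assertions. $\square$

In the next three statements, we assume that the perturbation is canonical and that $(x^0,\lambda^0)$ can be followed with linear variation. No constraint qualification is assumed. We keep $v=0$.

We use (20) for sequences of total length $O(t)$, with $t\downarrow0$. For all the pairs $(x,\lambda)$ so obtained, the quotients

$$t^{-1}(x-x^0,\ \lambda-\lambda^0) \tag{22}$$

are bounded. In particular, the constraints of $I_+$ are binding for small $t$.

**Lemma 3.2.** (i) We have $d\cdot Hd\ge0$ on $\Gamma(I_+,I_0)$.

(ii) Let $J\subset I_0$. Let $(d,\mu)$ be a limit of quotients (22), for pairs in $S(0,a,b)$ with $a/t\to\sum_{i\in J}n_i$ and $b/t\to0$. Then there is $\nu\in R^p$, with $\nu_i\ge0$ for $i\in I_0$, such that

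$$\sum_i(\mu_i-\nu_i)n_i=\sum_{i\in J}n_i. \tag{23}$$

**Proof.** (i) Let $\bar b\in R^p$, and apply (20) with $u_1=(0,0,t\bar b)$. A limit of the quotients gives a vector $d$ with $n_i\cdot d=\bar b_i$ on $I_+$ and $n_i\cdot d\le\bar b_i$ on $I_0$. As $\bar b$ is arbitrary, the system

$$g_i(x,0)=0,\ i\in I_+,\qquad g_i(x,0)\le0,\ i\in I_0,$$

satisfies the Mangasarian–Fromovitz condition at $x^0$. The tangent cone to its solution set is therefore $\Gamma(I_+,I_0)$. On this set, $f(\cdot,0)=\ell$ has a local minimum at $x^0$. Since $\nabla\ell(x^0)=0$, Taylor's formula gives (i).

(ii) Passing to the limit in the Kuhn–Tucker conditions, we get $d\in\Gamma(I_+,I_0)$, $\mu_i\,n_i\cdot d=0$ for all $i$, and

$$Hd+\sum_i\mu_in_i=\sum_{i\in J}n_i .$$

Hence $d\cdot Hd=\sum_{i\in J}n_i\cdot d\le0$. By (i), $d$ minimizes the form on the polyhedral cone $\Gamma(I_+,I_0)$. So $Hd+\sum_i\nu_in_i=0$ for some $\nu$ that is nonnegative on $I_0$. Subtraction gives (23). $\square$

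**Proposition 3.2.** Condition (2) holds.

**Proof.** Take $a=t\sum_{i\in I_0}n_i$. Let $b$ run through the $2p$ vectors that have one coordinate equal to $\pm t^{3/2}$ and the others zero. Repeat this cycle $\lceil t^{-1/2}\rceil$ times.

Preceded by $u_0=0$, this sequence has length $O(t)$. By (20), there is a cycle during which the solution moves by $O(t^{3/2})$. Along a subsequence of values of $t$, all $2p$ quotients (22) of that cycle have the same limit $(d,\mu)$.

Suppose that (2) fails, and let $\alpha\ne0$ be any vector with $\sum_i\alpha_in_i=0$. We claim that

$$\alpha_i>0\ \text{ and }\ \mu_i=0\quad\text{for some }i\in I_0. \tag{24}$$

Choose the member of the cycle for which $\alpha\cdot b=t^{3/2}\max_i|\alpha_i|$. At its solution, $\sum_i\alpha_ig_i(x,0)=O(t^2)$. Thus, for small $t$,

$$\sum_i\alpha_i\,[\,b_i-g_i(x,0)\,]>0 .$$

The brackets are nonnegative and vanish on $I_+$. So some $i\in I_0$ with $\alpha_i>0$ is not binding, and its multiplier is zero. One such index occurs infinitely often, which proves (24).

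Apply Lemma 3.2 with $J=I_0$. Define $\alpha_i=\mu_i-\nu_i-1$ on $I_0$ and $\alpha_i=\mu_i-\nu_i$ on $I_+$. By (23), $\sum_i\alpha_in_i=0$. If $\alpha\ne0$, then (24) contradicts $\mu_i\ge\alpha_i+1$. If $\alpha=0$, then $\mu_i\ge1$ on $I_0$, which contradicts (24) for any nonzero linear relation among the $n_i$. $\square$

**Proposition 3.3.** Condition (3) holds.

**Proof.** Suppose not. By Lemma 3.1, there is a maximal set $I=I_+\cup J$, with $J\subset I_0$, such that the form is semidefinite and singular on $L_I$. Let $w\in L_I$ be a unit vector of its kernel, so that $w\cdot Hd=0$ for all $d\in L_I$. Put $T=I_0\setminus J$. By (2), there is $\bar d\in L_I$ with $n_i\cdot\bar d=-1$ for $i\in T$.

Define $\tau=\tau(t)>0$ by

$$\tau^8=t+\max\{\|\nabla^2\ell(x)-H\|;\ |x-x^0|\le\sqrt t\,\}.$$

Then $\tau\to0$. Take $b=0$, and let $a$ alternate $\lceil\tau^{-4}\rceil$ times between

$$a^\pm=t\Big(\sum_{i\in J}n_i+\tau H\bar d\pm\tau^4w\Big).$$

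The length of this sequence, preceded by $0$, is $O(t)$. By (20), there are solutions for $a^+$ and $a^-$ whose quotients $(d^\pm,\mu^\pm)$ are bounded and differ by $O(\tau^4)$.

Pass to a subsequence along which these quotients converge. By (2) and (23), the limits of $\mu_i^\pm$ are at least $1$ for $i\in J$. Hence all the constraints of $I$ are binding at both solutions.

Set $y^\pm=d^\pm-\tau\bar d$. A binding constraint satisfies $n_i\cdot d^\pm=O(t)$, so $y^\pm$ is within $O(t)$ of $L_I$. The stationarity condition reads

$$Hy^\pm+\sum_i\mu_i^\pm n_i=\sum_{i\in J}n_i\pm\tau^4w+O(\tau^8). \tag{25}$$

Its scalar product with $w$ is

$$\sum_{i\in T}\mu_i^\pm\,n_i\cdot w=\pm\tau^4+O(\tau^8).$$

The $\mu_i^\pm$ are nonnegative on $T$. So there are $j,k\in T$ with

$$\mu_j^+>0,\quad n_j\cdot w>0,\qquad\mu_k^->0,\quad n_k\cdot w<0. \tag{26}$$

Constraint $j$ is binding at the first solution, and constraint $k$ at the second. Since $y^+-y^-=O(\tau^4)$,

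$$n_j\cdot y^+=\tau+O(\tau^4),\qquad n_k\cdot y^+=\tau+O(\tau^4). \tag{27}$$

Now multiply (25), with the plus sign, by $y^+$. For $i\in T$, complementarity gives $\mu_i^+\,n_i\cdot y^+=\mu_i^+\tau+O(t)$, where $\mu_i^+\tau\ge0$. The terms with $i\in I$ are $O(t)$. Therefore $y^+\cdot Hy^+\le O(\tau^4)$.

By maximality of $I$, the form is positive definite on $L_{I\cup\{j\}}$. Its kernel on $L_I$ is thus the line spanned by $w$. It follows that $y^+=sw+O(\tau^2)$ for some real $s$. For small $t$, (27) makes both $s\,n_j\cdot w$ and $s\,n_k\cdot w$ positive. This contradicts (26). $\square$

We can now state the second main result.

**Theorem 3.1.** Let the data of (1) be $C^2$, let the perturbation be canonical, and let $(x^0,\lambda^0)\in S(0)$. The following are equivalent.

(i) The linear independence condition (2) and the semistrong condition (3) hold.

(ii) On a neighborhood of $0$, the mapping $S$ has a Lipschitz selection in the mean with $s(0)=(x^0,\lambda^0)$.

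(iii) The pair $(x^0,\lambda^0)$ can be followed with linear variation.

**Proof.** By Proposition 3.1, (i) implies (ii). Under (ii), the choice $s_l=s(u_l)$ satisfies (20) in expectation, hence for at least one outcome. This gives (iii). By Propositions 3.2 and 3.3, (iii) implies (i). $\square$

Under (i), the selection is obtained as follows.

*Step 1.* Pass to the coordinates of Proposition 3.1 and fix a small $\sigma$.

*Step 2.* Draw the vector $\xi$, once for all values of $u$.

*Step 3.* Given $u$, choose among the finitely many $\sigma$-stable points the one that minimizes $V_{h_u}(z)+\xi\cdot z$.

Step 3 involves global optimization, and we make no claim about its computational cost.

## 4. Examples

**Example 4.1.** This example separates the three second-order conditions. For $\gamma>-1$, consider

$$\min\ \tfrac12(x_1^2+x_2^2)+\gamma x_1x_2-a\cdot x,\qquad x\ge0 .$$

At $a=0$, the origin satisfies (2) and the standard condition. The strong condition holds for $\gamma<1$, and the semistrong condition holds for $\gamma\ne1$.

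Let $\gamma=1$ and $t,\varepsilon>0$. For $a=(t+\varepsilon,t)$, the only local solution is $(t+\varepsilon,0)$. For $a=(t,t+\varepsilon)$, it is $(0,t+\varepsilon)$. Letting $\varepsilon\to0$ shows that (4) fails.

Let $\gamma>1$. As $a$ moves along the segment from $(t,0)$ to $(0,t)$, the local solutions lie on the axes and stay away from the origin. Any choice starts on the first axis and ends on the second, so it must jump.

A selection satisfying (4) can be written explicitly. Fix $c\in(1,\gamma)$, draw $\xi$ uniformly in $[1/c,c]$, and put $\alpha_i=\max\{a_i,0\}$. Choose

$$x=(\alpha_1,0)\ \text{ if }\alpha_2\le\xi\alpha_1,\qquad x=(0,\alpha_2)\ \text{ otherwise.}$$

This point is always a local solution. When $\alpha\ne0$ is replaced by $\tilde\alpha$, the axis changes with probability $O(|\alpha-\tilde\alpha|/|\alpha|)$, and the jump is at most $|\alpha|+|\tilde\alpha|$. This gives (4). The global minima, which change axis at $a_1=a_2$, have no such selection.

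**Example 4.2.** The constant in Theorem 2.1 must grow with $N$. For an integer $k\ge4$, let

$$\varphi(x)=\min_{0\le j\le k}(x-j/k)^2,\qquad x\in B=[0,1].$$

If $|h|_2\le1$, then $\varphi+h$ is strictly convex on each of $k+1$ intervals that cover $B$. Thus (5) holds with $\eta=1$ and $N=k+1$.

For $h(x)=2x/k$, the only local minimum is $0$. For $h(x)=-2x/k$, it is $1$. Every selection of local minima therefore has Lipschitz constant in the mean at least $(N-1)/4$. The best power of $N$ in (14) lies between $1$ and $9/2$; we do not determine it.

**Example 4.3.** In Theorem 2.1(ii), stable points cannot be replaced by arbitrary local minima. Let $\varphi$ be zero on $\{0\}\cup\{4^{-j};\ j\ge0\}$ and $+\infty$ elsewhere. It has infinitely many global minima, yet $x=1$ is a local minimum of every $\varphi+h$. Theorem 3.1 shows that no such restriction is needed for the primal-dual solutions of (1) under canonical perturbations.
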